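# Critical dimension and sharp rates for two-layer physics-informed neural networks with frozen biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng and Gu recently studied stochastic gradient descent (SGD) for a two-layer physics-informed neural network for Poisson's equation on the unit ball of $\mathbb R^d$, in which only the hidden weight vectors are trained. We ask which problems this network can solve, and at what cost. Its value at the origin is never updated, and we show that this makes dimension four critical. Suppose the solution $u$ is smooth with $u(0)\ne0$ and the initialization is suitably scaled. Then the least expected loss at width $m$ tends to $d^2(4-d)u(0)^2$ for $d\le3$, equals $(48+o(1))u(0)^2/\log m$ for $d=4$, and has exact order $m^{-(d-4)/(d-1)}$ for $d\ge5$. For SGD with small steps, training time $\tau$ and polynomial width, the corresponding laws are $d^2(4-d)u(0)^2$, $112\,u(0)^2/\log\tau$ and $\tau^{-(d-4)/(d+3)}$. We also find all initialization exponents for which every smooth solution can be approximated. They are disjoint from the range previously assumed.

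## 1 Introduction

Physics-informed neural networks (PINNs) solve a differential equation by minimizing its squared residual (Raissi et al., 2019). On a fixed set of training points, gradient methods drive the training loss of sufficiently wide two-layer PINNs to zero (Gao et al., 2023; Jin and Wu, 2025; Lyu, 2026). The required width depends on the training set, and these results do not bound the expected loss.

Two recent works remove the dependence on the training set, and both train only the hidden weight vectors. Nießen and Müller (2025) analyze projected gradient descent, with an approximation error as an additive term. Zeng and Gu (2025) analyze plain SGD, with the output weights and biases frozen at random values of sizes $m^{-\alpha}$ and $m^{-\beta}$. They assume that $\alpha+3\beta>1$, that the iterates stay bounded, and that the source term lies in a class $\mathcal F$ whose norm depends on $m$. Neither work determines the attainable loss for a fixed problem as the width grows.

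This paper determines that loss for the model of Zeng and Gu. The starting point is that the weight vectors have no influence on the network at $x=0$. A wrong value there can only be repaired by a narrow spike, and the question becomes how much such a spike costs in neurons and in iterations.

Several of our ingredients have precedents.

- A point has zero $H^2$ capacity exactly when $d\ge4$ (Adams and Hedberg, 1996). Similar spikes occur in semi-supervised learning (Nadler et al., 2009). Basri et al. (2019) found a different obstruction, caused by parity, for ReLU networks without biases.
- Oskolkov (1997) and Konovalov et al. (2008) showed that $n$ ridge functions approximate radial functions essentially no better than polynomials of degree $Cn^{1/(d-1)}$. Wang (2026) uses this obstruction for scaled bumps in Sobolev norms.
- Our Theorem 3.2 rests on the same phenomenon. It prescribes only one point value instead of a target function, and it gives the exact constant in the critical dimension. It is a ridge analogue of the discrete Sobolev inequality for finite elements (Bramble et al., 1986).

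### 1.1 Our contributions

Let $\gamma=\alpha+3\beta$. For $\frac12<\gamma<1$ and any smooth solution with $u(0)\neq0$, we prove matching upper and lower bounds for each entry of the following table. The constants in the last column refer to small steps and many samples.

| | least expected loss at width $m$ | average expected loss of SGD at time $\tau$ |
|---|---|---|
| $d\le3$ | $\to d^2(4-d)\,u(0)^2$ | $\to d^2(4-d)\,u(0)^2$ |
| $d=4$ | $\sim48\,u(0)^2/\log m$ | $\sim112\,u(0)^2/\log\tau$ |
| $d\ge5$ | $\asymp m^{-(d-4)/(d-1)}$ | $\asymp\tau^{-(d-4)/(d+3)}$ |

Firstly, we prove the width law (Theorem 3.3). Its lower bound holds for all weights, however large, and hence for every optimizer. In dimension four, loss $\epsilon$ requires width $\exp((48+o(1))u(0)^2/\epsilon)$, even if $u$ is a polynomial.

Secondly, we classify the initializations (Corollary 3.4). The least loss tends to zero for every smooth problem if and only if either $d=4$ and $\frac12\le\gamma<1$, or $d\ge5$ and $\frac{3}{2(d-1)}<\gamma<1$. For $\gamma>1$, the solvable smooth problems lie in a finite-dimensional space.

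Finally, we prove the time law for the nonlinear network of finite width (Theorem 4.3). The proof needs no projection and no boundedness assumption, and the width is independent of the sample size. One extra trainable scalar gives the rate $O(1/\tau)$ in every dimension (Corollary 4.4).

### 1.2 Organization of the paper

Section 2 describes the model and the function classes. Section 3 treats the least attainable loss, and Section 4 treats SGD. Section 5 works out an example, and Section 6 concludes. Technical lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notations

Let $\Gamma$ be the closed unit ball and $\mu$ the uniform probability measure on it. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\mathbb E_\omega$ is the average over unit vectors $\omega$.

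Constants $c,C>0$, including those in $O(\cdot)$ and $\asymp$, depend only on $d$, $f$ and $\gamma$ unless a subscript says otherwise. An event holds *with high probability* (w.h.p.) if its probability over the initialization tends to one as $m\to\infty$.

### 2.2 Problem and PINN model

For $f\in C^\infty(\Gamma)$, consider
$$\Delta u=f\ \text{ in }\Gamma,\qquad u=0\ \text{ on }\partial\Gamma .$$
Zeng and Gu approximate $u$ by $\phi=(|x|^2-1)\tilde\phi$, where $\tilde\phi$ is a two-layer network with activation $\sigma(t)=\max(0,t)^3$. Its output weights are drawn uniformly from $[-m^{-\alpha},m^{-\alpha}]$. Its biases and hidden weight entries are drawn uniformly from $[-m^{-\beta},m^{-\beta}]$. Here $\alpha,\beta\ge0$. By homogeneity we may rescale the parameters and write
$$\tilde\phi(x;W)=m^{-\gamma}\sum_{i=1}^m a_i\,\sigma(w_i\cdot x+b_i),\qquad\gamma=\alpha+3\beta,\tag{2.1}$$
where $a_i$, $b_i$ and the entries of $w_i^{(0)}$ are independent and uniform on $[-1,1]$. Only $W=[w_1\dots w_m]$ is trained.

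Define
$$AF=\Delta\big[(|x|^2-1)F\big]=2dF+4x\cdot\nabla F+(|x|^2-1)\Delta F.\tag{2.2}$$
The PINN is $\psi=A\tilde\phi$, and its expected loss is $\mathcal L(W)=\|\psi-f\|^2$. The function $v=u/(|x|^2-1)$ belongs to $C^\infty(\Gamma)$ and satisfies $Av=f$. Elliptic regularity gives
$$\|(|x|^2-1)F\|_{H^2(\Gamma)}\le C\|AF\|.\tag{2.3}$$

The error at the origin,
$$e_m=\phi(0)-u(0)=v(0)-\tilde\phi(0)=-u(0)-m^{1/2-\gamma}Z_m,\qquad Z_m=m^{-1/2}\sum_i a_i\sigma(b_i),\tag{2.4}$$
does not depend on $W$. The variable $Z_m$ converges in law to a centered Gaussian of variance $1/42$.

Let $G(x)=\frac{|x|^{2-d}-1}{d(d-2)}$ for $d\ne2$, and $G(x)=\frac12\log\frac1{|x|}$ for $d=2$. Green's formula, applied to $F\in C^2(\Gamma)$ and to $(|x|^2-1)F$, reads
$$F(0)=\mathbb E_\omega F(\omega)-\langle G,\Delta F\rangle,\qquad F(0)=\langle G,AF\rangle.\tag{2.5}$$
In particular, $\langle G,\psi-f\rangle=-e_m$. For $d\le3$, integration gives $\|G\|^{-2}=d^2(4-d)$, and therefore
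$$\mathcal L(W)=d^2(4-d)\,e_m^2+\big\|\psi-f+d^2(4-d)\,e_mG\big\|^2.\tag{2.6}$$
For $d\ge4$, $G$ is integrable but not square integrable.

### 2.3 Stochastic gradient descent

Let $X$ consist of $N$ independent samples from $\mu$, and let $\mathcal L_X$ be the mean of $(\psi-f)^2$ over $X$. At step $t$, SGD draws $x^{(t)}$ uniformly from $X$.

We use the coordinates $\Theta=[\theta_1\dots\theta_m]=m^{1/2-\gamma}(W-W^{(0)})$ and write $\psi(x;\Theta)$ and $\mathcal L(\Theta)$ accordingly. SGD with learning rate $\eta$ in the original, unscaled weights becomes
$$\Theta_{t+1}=\Theta_t-2h\,r_t\nabla_\Theta\psi(x^{(t)};\Theta_t),\qquad r_t=\psi(x^{(t)};\Theta_t)-f(x^{(t)}),\tag{2.7}$$
with $\Theta_0=0$ and $h=\eta m^{1-2\alpha-4\beta}$. At a kink we use $\sigma'''(0)=6$. The *training time* of $T$ steps is $\tau=hT$.

### 2.4 Classes of functions

Let $\mathcal R_n$ be the set of sums $\sum_{i=1}^nF_i(\omega_i\cdot x)$ with unit vectors $\omega_i$ and arbitrary $F_i\in C^2[-1,1]$. Let $\mathcal N(n,B)$ be the set of functions
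$$\sum_{j\le n}c_j\big[\sigma(y_j\cdot x+s_j)-\sigma(s_j)\big],\qquad s_j=\pm1,\quad|y_j|\le n,\quad\sum_j|c_j|\le B.$$

We use two standard representations. Any $z\in C^\infty(\Gamma)$ extends to a function in $C_c^\infty(\mathbb R^d)$, so Fourier inversion in polar coordinates gives
$$z(x)=\mathbb E_\omega z_\omega(\omega\cdot x),\tag{2.8}$$
where each derivative of $z_\omega$ is bounded uniformly in $\omega$. Next, fix $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. For $H\in W^{k+1,\infty}(-2,2)$, Taylor's formula gives
$$H(t)=\frac1{k!}\int_{-2}^2(\chi H)^{(k+1)}(s)\,(t-s)_+^k\,ds,\qquad|t|\le1.\tag{2.9}$$

To build spikes, fix an even $C^2$ cubic spline $g$ with finitely many knots. We require that it is supported in $[-1,1]$, equals one near zero, and satisfies $\int g(t)t^{2j}dt=0$ for $0\le j<d$. The moment conditions can be met by adding even splines supported in $\frac12\le|t|\le1$, on which these moments are linearly independent functionals.

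For $d\ge4$ and small $\rho>0$, set
$$S_\rho(x)=\mathbb E_\xi\mathbb E_\omega\,g(\xi\,\omega\cdot x).$$
Here $\xi=1/\rho$ if $d\ge5$, while $\log\xi$ is uniform on $[0,\log\frac1\rho]$ if $d=4$. Note that $S_\rho(0)=1$.

The next three lemmas are proved in Appendix A.

**Lemma 2.1.** (a) If $d\le3$ and $\epsilon>0$, there is $S\in C^\infty(\Gamma)$ with $S(0)=1$ and $\|AS\|^2\le d^2(4-d)+\epsilon$.

(b) As $\rho\to0$, we have $\|AS_\rho\|^2=(16+o(1))/\log\frac1\rho$ if $d=4$, and $\|AS_\rho\|^2\le C\rho^{d-4}$ if $d\ge5$.

**Lemma 2.2.** Let $n$ be large.

(a) For $z\in C^\infty(\Gamma)$, there is $F\in\mathcal N(n,C_z)$ with $\|A(F-z+z(0))\|\le C_zn^{-1/2}$.

(b) For $d\geq4$, there is $F\in\mathcal N(n,C)$ such that $\|A(1-F)\|^2$ is at most $(48+o(1))/\log n$ if $d=4$, and at most $Cn^{-(d-4)/(d-1)}$ if $d\ge5$.

The last lemma says that, apart from the value at the origin and a bound on the coefficients, freezing costs only a constant factor in the width.

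**Lemma 2.3.** There is $c_0>0$ such that, w.h.p., every $F\in\mathcal N(c_0m,c_0m^{1-\gamma})$ admits a matrix $W$ with
$$\|\tilde\phi(\cdot;W)-\tilde\phi(0)-F\|_{C^2(\Gamma)}\le C/m.$$

## 3 Approximation Analysis

This section determines $\mathcal L_m^*=\inf_W\mathcal L(W)$. We first treat $\gamma\ge1$ (Theorem 3.1). We then prove an inequality for ridge sums (Theorem 3.2) and derive the width law from it (Theorem 3.3).

### 3.1 Small initialization

**Theorem 3.1.** Suppose $v$ is not a polynomial of degree at most three that vanishes at the origin. If $\gamma>1$, then $\mathcal L_m^*\ge c>0$ for all large $m$ and every initialization. If $\gamma=1$, the same holds after $f$ is multiplied by a sufficiently large constant.

*Proof.* Checking the signs of $t$ and $t+b$ shows that
$$\big|\sigma(t+b)-(t_+^3+3bt_+^2+3b^2t_+)\big|\le|b|^3\qquad\text{for all }t,b\in\mathbb R.$$
Hence, for every $W$, the function $\tilde\phi$ is within uniform distance $m^{1-\gamma}$ of the space
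$$\mathcal C=\{r\omega\mapsto rF_1(\omega)+r^2F_2(\omega)+r^3F_3(\omega):F_k\in L^2(\partial\Gamma)\}.$$
Measure distances in the norm $\|(1-|x|^2)F\|$. The space $\mathcal C$ is closed, being the tensor product of a three-dimensional space with $L^2(\partial\Gamma)$. By (2.3),
$$\operatorname{dist}(v,\mathcal C)\le C\sqrt{\mathcal L(W)}+m^{1-\gamma}.$$
A smooth element of $\mathcal C$ vanishes at zero and agrees with its cubic Taylor polynomial on almost every ray, hence everywhere. So the left side is positive. It is also homogeneous in $f$, and both claims follow. ∎

**Remark 3.1.** This does not contradict Theorem 3.4 of Zeng and Gu (2025). Their random features have size $m^{-\alpha-2\beta}$, so their norm satisfies $\|f\|_{\mathcal F}=m^{\alpha+2\beta}\|f\|_{\mathcal F,1}$, where $\|f\|_{\mathcal F,1}$ is its value at $m=1$. Their hypothesis $m^{2\alpha+4\beta}\ge\|f\|^2_{\mathcal F}/\epsilon$ therefore means $\epsilon\ge\|f\|_{\mathcal F,1}^2$, whatever the width.

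### 3.2 Point values of ridge sums

**Theorem 3.2.** For $d\ge4$, let $K_d(n)$ be the least constant such that $F(0)^2\le K_d(n)\|AF\|^2$ for all $F\in\mathcal R_n$. Then
$$K_4(n)=\Big(\frac1{48}+o(1)\Big)\log n,\qquad K_d(n)\asymp n^{(d-4)/(d-1)}\quad(d\ge5).$$

*Proof.* The lower bounds follow from Lemma 2.2(b), since the function $1-F$ there lies in $\mathcal R_n$ and equals one at zero. We prove the upper bounds.

*Step 1: orthogonal expansion.* Let $C_k$ be the Gegenbauer polynomial of degree $k$ and index $d/2$. Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$ restricted to $\partial\Gamma$, of dimension $D_k=\binom{k+d-1}{k}$. We use two classical facts (see Petrushev, 1998).

(i) The polynomial $C_k(\omega\cdot x)$ is orthogonal in $L^2(\mu)$ to all polynomials of lower degree, and
$$\langle C_k(\omega\cdot x),C_k(\omega'\cdot x)\rangle=\lambda_kC_k(\omega\cdot\omega'),\qquad\lambda_k=\frac d{2k+d}.$$

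(ii) The kernel $C_k(\omega\cdot\omega')$ is the reproducing kernel of $\mathcal P_k$ with respect to $\mathbb E_\omega$.

Fact (i) is the addition formula on the sphere $S^{d+1}$, whose uniform measure projects to $\mu$. Fact (ii) follows on dividing the Poisson kernel by $1-r^2$.

Let $H$ be a sum of $n$ ridge polynomials. It has the orthogonal decomposition
$$H=\sum_kH_k,\qquad H_k(x)=\sum_{i=1}^nc_{ik}C_k(\omega_i\cdot x).$$
By (i) and (ii), $\|H_k\|^2=\lambda_k\mathbb E_\omega H_k(\omega)^2$. The rotational average of $H_k$ is $s_kR_k$, where $s_k=\sum_ic_{ik}$ and $R_k(x)=\mathbb E_\omega C_k(\omega\cdot x)$. This average vanishes for odd $k$.

*Step 2: a rank bound.* We claim that
$$s_{2j}^2\le\min\{1,n/D_j\}\,\mathbb E_\omega H_{2j}(\omega)^2.\tag{3.1}$$
Since $1\in\mathcal P_{2j}$, we have $s_{2j}=\mathbb E_\omega H_{2j}(\omega)$, which gives the factor one.

For the other factor we compare trace and rank, as in lower bounds for quadrature (Vybíral, 2020). Let $(Y_p)$ be an orthonormal basis of $\mathcal P_j$, so that $\sum_pY_p^2\equiv D_j$. By (ii),
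$$M_{pq}:=\sum_{i=1}^nc_{i,2j}Y_p(\omega_i)Y_q(\omega_i)=\mathbb E_\omega[H_{2j}Y_pY_q].$$
The first expression shows that the symmetric matrix $M$ has rank at most $n$ and trace $D_js_{2j}$. The second, with Bessel's inequality, gives $\|M\|_F^2\le D_j\mathbb E_\omega H_{2j}^2$. Now $(\operatorname{tr}M)^2\le n\|M\|_F^2$ proves (3.1).

*Step 3: the coefficients of $G$.* The polynomial $R_{2j}$ is radial, is orthogonal to lower degrees, and equals one on $\partial\Gamma$. With $s=|x|^2$ and $\lambda=d/2-1$, it is therefore given by Rodrigues' formula
$$R_{2j}=\frac{s^{-\lambda}}{j!}\frac{d^j}{ds^j}\big[s^{j+\lambda}(s-1)^j\big].$$
Under $\mu$, the variable $s$ has density $\frac d2s^\lambda$, and $G=(s^{-\lambda}-1)/(d(d-2))$. For $j\ge1$, integrating by parts $j$ times gives
$$\langle G,R_{2j}\rangle=\frac{(-1)^j\,\lambda(\lambda+1)\cdots(\lambda+j-1)}{2(d-2)\,(j+1)!}.$$
Thus $\langle G,R_{2j}\rangle^2/\lambda_{2j}$ equals $\frac1{16(j+1)}$ if $d=4$, and is $O(j^{d-5})$ in general.

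Since $\langle G,H\rangle=\sum_js_{2j}\langle G,R_{2j}\rangle$, the bound (3.1) and the Cauchy–Schwarz inequality yield
$$\langle G,H\rangle^2\le K'(n)\|H\|^2,\qquad K'(n)=\sum_{j\ge0}\frac{\langle G,R_{2j}\rangle^2}{\lambda_{2j}}\min\Big\{1,\frac n{D_j}\Big\}.\tag{3.2}$$
Split the sum at $j=n^{1/(d-1)}$ and use $D_j\asymp j^{d-1}$. This gives $K'(n)=\frac1{48}\log n+O(1)$ for $d=4$, and $K'(n)\le Cn^{(d-4)/(d-1)}$ for $d\ge5$. As $G$ is integrable, (3.2) extends by uniform approximation to sums of $n$ continuous ridge functions.

*Step 4: from $\Delta$ to $A$.* Let $F\in\mathcal R_n$ and $0<r\le\frac12$. The Laplacian of $F(r\,\cdot)$ is a sum of $n$ continuous ridge functions. By (2.5) and (3.2),
$$|F(0)|\le|\mathbb E_\omega F(r\omega)|+\sqrt{K'(n)}\,r^{2-d/2}\|\mathbb I_{r\Gamma}\Delta F\|.$$
By (2.3), $\|F\|_{H^2(\Gamma/2)}\le C\|AF\|$. The trace theorem then bounds the first term by $C_r\|AF\|$. The Hölder and Sobolev inequalities give $\|\mathbb I_{r\Gamma}F\|\le Cr\|AF\|$, so (2.2) implies $\|\mathbb I_{r\Gamma}\Delta F\|\le(1+Cr)\|AF\|$. Hence
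$$\sqrt{K_d(n)}\le C_r+(1+Cr)\,r^{2-d/2}\sqrt{K'(n)}.$$
For $d\ge5$, take $r=\frac12$. For $d=4$, divide by $\sqrt{\log n}$, let $n\to\infty$, and then let $r\to0$. ∎

### 3.3 Main result of approximation

**Theorem 3.3.** Let $0\le\gamma<1$ and $f\in C^\infty(\Gamma)$. Then w.h.p.
$$|e_m|\sqrt{\Lambda_m^-}-\frac Cm\le\sqrt{\mathcal L_m^*}\le|e_m|\sqrt{\Lambda_m^+}+\frac C{\sqrt m},$$
where the deterministic numbers $\Lambda_m^\pm$ satisfy
$$\Lambda_m^\pm=d^2(4-d)+o(1)\ \ (d\le3),\qquad\Lambda_m^\pm=\frac{48+o(1)}{\log m}\ \ (d=4),\qquad\Lambda_m^\pm\asymp m^{-\frac{d-4}{d-1}}\ \ (d\ge5).$$
If $\gamma>\frac12$, then $e_m\to-u(0)$ in probability.

*Proof.* For $d\le3$, the lower bound follows from (2.6). Let $d\ge4$. Extend $v$ smoothly to $[-1,1]^d$, where its Chebyshev series converges in $C^2$ faster than any power of the degree. So there is a polynomial $p$ of degree at most $m^{1/(2d)}$ with $\|v-p\|_{C^2}\le C/m$.

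For large $m$, the polynomials of that degree form a space of dimension at most $m$, spanned by ridge polynomials. Therefore $\tilde\phi-p\in\mathcal R_{2m}$ for every $W$, and
$$|e_m|-C/m\le\sqrt{K_d(2m)}\,\big(\sqrt{\mathcal L(W)}+C/m\big).$$
Theorem 3.2 gives the lower bound.

For the upper bound, put $n=\lfloor c_0m/2\rfloor$ and write
$$v-\tilde\phi(0)=(v-v(0))+e_m.$$
Let $F_1$ approximate $v-v(0)$ as in Lemma 2.2(a). For $d\ge4$, let $F_2$ be given by Lemma 2.2(b). For $d\le3$, let $F_2$ approximate $1-S$ as in Lemma 2.2(a), where $S$ comes from Lemma 2.1(a) with a fixed $\epsilon$.

The function $F_1+e_mF_2$ has at most $c_0m$ terms, and the absolute values of its coefficients sum to $O(1+|e_m|)$. By (2.4) and $\gamma<1$, this is at most $c_0m^{1-\gamma}$ w.h.p. Lemma 2.3 then provides $W$ with
$$\sqrt{\mathcal L(W)}\le|e_m|\,\|A(1-F_2)\|+Cm^{-1/2}.$$
Lemmas 2.1 and 2.2 bound the right side as claimed. For $d\le3$, we let $\epsilon\to0$ sufficiently slowly. The last assertion follows from (2.4). ∎

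The lower bound uses only that $\tilde\phi\in\mathcal R_m$ and that $\tilde\phi(0)$ is fixed. It therefore holds for every $C^2$ activation.

**Corollary 3.4.** We have $\mathcal L_m^*\to0$ in probability for every $f\in C^\infty(\Gamma)$ if and only if
$$d=4\ \text{ and }\ \tfrac12\le\gamma<1,\qquad\text{or}\qquad d\ge5\ \text{ and }\ \tfrac3{2(d-1)}<\gamma<1.$$

*Proof.* Theorem 3.1 excludes $\gamma\ge1$. Let $\gamma<1$. By (2.4), $e_m^2$ is at most of order $m^{\max\{0,1-2\gamma\}}$ in probability, and exactly of that order if $u(0)\ne0$. By Theorem 3.3, the condition is thus $m^{\max\{0,1-2\gamma\}}\Lambda_m^\pm\to0$, which is the stated range. ∎

## 4 Optimization and Generalization Analysis

Throughout this section, $\frac12<\gamma<1$ and $\kappa=m^{1-\gamma}$. The numbers $h$, $T$ and $N$ may depend on $m$, subject to
$$\tau=hT\to\infty,\qquad\tau\le m^\nu,\qquad\nu=\min\Big\{\frac{1-\gamma}3,\ \gamma-\frac12\Big\}.\tag{4.1}$$
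In particular, $\tau^3\le\kappa\le\sqrt m$.

For the upper bound we compare the iterates with a fixed reference network, following Allen-Zhu et al. (2019), Ji and Telgarsky (2020) and Zeng and Gu (2025). The same comparison limits how far SGD moves, and this yields the lower bound.

### 4.1 Linearization and the reference network

Let $\mathcal B(\delta)$ be the set of $\Theta$ for which $|w_i-w_i^{(0)}|\le\delta$ for all $i$. The following lemma is proved in Appendix A.

**Lemma 4.1.** There is $C_0=C_0(d)\ge1$ such that the following hold w.h.p.

(a) For all $x\in\Gamma$ and $\delta\ge m^{-1/2}$, at most $C_0m\delta$ indices satisfy $|w_i^{(0)}\cdot x+b_i|\le\delta$.

(b) $\sup_x|\psi(x;0)|\le1$ and $\|\psi(\cdot;0)\|^2\le1/\tau$.

(c) If $m^{-1/2}\le\delta\le1$, $x\in\Gamma$ and $\Theta,\Theta'\in\mathcal B(\delta)$, then $|\nabla_{\theta_i}\psi(x;\Theta)|\le C_0m^{-1/2}$ and
$$|\psi(x;\Theta')-\psi(x;\Theta)-\nabla_\Theta\psi(x;\Theta)\cdot(\Theta'-\Theta)|\le C_0\kappa\delta^2.$$

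For $d\le3$, let $S$ be given by Lemma 2.1(a) with a fixed $\epsilon$. For $d\ge4$, let
$$S=S_\rho,\qquad\rho=\tau^{-1/(d+3)}.$$

**Lemma 4.2.** W.h.p. there is $\Theta^*\in\mathcal B(3\tau/\kappa)$, independent of $X$ and of the SGD draws, such that
$$\sqrt{\mathcal L(\Theta^*)}\le|u(0)|\,\|AS\|+C\tau^{-1/2},\qquad\|\Theta^*\|_F\le C(1+|u(0)|B).$$
Here $B=C_\epsilon$ if $d\le3$, $B=\rho^{-7/2}/\log\frac1\rho$ if $d=4$, and $B=\rho^{-7/2}$ if $d\ge5$.

*Proof.* Let $z=v-v(0)S$, so that $z(0)=0$. We first write
$$z(x)=\mathbb E_\omega[(\omega\cdot x)H_\omega(\omega\cdot x)].$$
For $d\le3$, take $H_\omega(t)=(z_\omega(t)-z_\omega(0))/t$, with $z_\omega$ from (2.8). For $d\ge4$, take
$$H_\omega(t)=\frac{v_\omega(t)-v_\omega(0)}t+v(0)\,\mathbb E_\xi\frac{1-g(\xi t)}t.$$
For $k\le3$, the $k$th derivative of $(1-g(\xi t))/t$ is bounded by $C(\xi^{-1}+|t|)^{-k-1}$. On $(-2,2)$, these derivatives are thus $O(\xi^4)$ uniformly and $O(\xi^{7/2})$ in $L^2$. Moreover, $\mathbb E\,\xi^{7/2}\le B$.

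Apply (2.9) with $k=2$, write $3(t-s)_+^2=\lambda^{-2}\sigma'(\lambda t-\lambda s)$, and average over $\lambda\in[\frac14,\frac12]$. The substitution $(w,b)=(\lambda\omega,-\lambda s)$ gives
$$z(x)=\mathbb E_{w,b}\big[(q(w,b)\cdot x)\,\sigma'(w\cdot x+b)\big],$$
with $(w,b)$ uniform on $[-1,1]^{d+1}$. Here $q(\lambda\omega,-\lambda s)=c_d\lambda^{-d-2}(\chi H_\omega)'''(s)\,\omega$, and $q=0$ elsewhere. Consequently,
$$(\mathbb E|q|^2)^{1/2}\le C(1+|u(0)|B),\qquad\sup|q|\le\tau\quad\text{for large }m.$$
For $d\ge4$, the second bound uses $\rho^{-4}\le\tau^{4/7}$.

Set $\theta_i^*=3m^{-1/2}a_i\,q(w_i^{(0)},b_i)$. Then $\Theta^*\in\mathcal B(3\tau/\kappa)$. The variable $\|\Theta^*\|_F^2$ has mean $3\mathbb E|q|^2$ and variance $O(\tau^4/m)=o(1)$, which proves the norm bound.

The function $\nabla_\Theta\psi(\cdot;0)\cdot\Theta^*$ is an average of $m$ independent functions of norm $O(\tau)$. Their common mean is $Az$, because $\mathbb E[3a_i^2]=1$ and $A:H^2\to L^2$ is bounded. By Markov's inequality, the average is within $1/\tau$ of $Az$ w.h.p. Lemma 4.1(b,c) now gives
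$$\|\psi(\cdot;\Theta^*)-Az\|\le\tau^{-1/2}+\tau^{-1}+9C_0\tau^2/\kappa\le C\tau^{-1/2}.$$
Since $Az-f=u(0)AS$, the loss bound follows. ∎

### 4.2 Main result of optimization and generalization

From now on, $\mathbb E$ averages over $X$ and the SGD draws. Define
$$\mathcal E(\tau)=\begin{cases}d^2(4-d)\,u(0)^2,&d\le3,\\ 112\,u(0)^2/\log\tau,&d=4,\\ \tau^{-(d-4)/(d+3)},&d\ge5.\end{cases}$$

**Theorem 4.3.** Let $f\in C^\infty(\Gamma)$ with $u(0)\ne0$. Assume (4.1) and $h\le1/(4C_0^2)$. Then w.h.p. the following hold for every sample size $N$.

(a) The average training loss satisfies
$$\frac1T\sum_{t<T}\mathbb E\mathcal L_X(\Theta_t)\le\begin{cases}(1+Ch+o(1))\,\mathcal E(\tau),&d\le4,\\ C\,\mathcal E(\tau),&d\ge5.\end{cases}$$

(b) If $N>T$, the average expected loss $\frac1T\sum_{t<T}\mathbb E\mathcal L(\Theta_t)$ satisfies the same bound divided by $1-T/N$.

(c) For every $t\le T$, we have $\mathbb E\mathcal L(\Theta_t)\ge(1-o(1))\mathcal E(\tau)$ if $d\le4$, and $\mathbb E\mathcal L(\Theta_t)\ge c\,\mathcal E(\tau)$ if $d\ge5$.

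If instead $u(0)=0$, then (a) and (b) hold with the bound $C/\tau$.

*Proof.* We work on the events of Lemmas 4.1 and 4.2. Put
$$C_f=\sup|f|+2,\qquad\delta=3C_0C_f\tau/\kappa,\qquad\varepsilon_0=C_0\kappa\delta^2.$$
For large $m$, we have $m^{-1/2}\le\delta\le1$ and $\varepsilon_0\le C/\tau\le1$.

Suppose $\Theta_t,\Theta'\in\mathcal B(\delta)$, and let $r_t'=\psi(x^{(t)};\Theta')-f(x^{(t)})$. By Lemma 4.1(c), the quantity $\nabla_\Theta\psi(x^{(t)};\Theta_t)\cdot(\Theta_t-\Theta')$ is within $\varepsilon_0$ of $r_t-r_t'$. Expanding (2.7) therefore gives
$$\|\Theta_{t+1}-\Theta'\|_F^2\le\|\Theta_t-\Theta'\|_F^2-2h(1-2C_0^2h)r_t^2+2h(|r_t'|+\varepsilon_0)^2.\tag{4.2}$$

*The iterates stay in $\mathcal B(\delta)$.* Suppose this holds up to step $t<T$. Summing (4.2) with $\Theta'=0$ gives $h\sum_{s\le t}r_s^2\le2\tau C_f^2$. By the Cauchy–Schwarz inequality,
$$|w_i^{(t+1)}-w_i^{(0)}|\le\frac{2C_0h}\kappa\sum_{s\le t}|r_s|\le\frac{2\sqrt2\,C_0C_f\tau}\kappa\le\delta.$$
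This closes the induction, for every sequence of training points.

*Proof of (a).* Sum (4.2) with $\Theta'=\Theta^*$, and use that each $x^{(t)}$ has law $\mu$. For $t\le T$,
$$\mathbb E\|\Theta_t-\Theta^*\|_F^2+2h(1-2C_0^2h)\sum_{s<t}\mathbb Er_s^2\le2\tau V,\tag{4.3}$$
where
$$V=\big(\sqrt{\mathcal L(\Theta^*)}+\varepsilon_0\big)^2+\frac{\|\Theta^*\|_F^2}{2\tau}.$$
Lemmas 2.1 and 4.2 bound $V$ as follows.

- For $d\ge5$, $V\le C(\rho^{d-4}+\rho^{-7}/\tau)\le C\mathcal E(\tau)$.
- For $d=4$, we have $\log\frac1\rho=\frac17\log\tau$ and $\|\Theta^*\|_F^2/\tau=O(\log^{-2}\tau)$. Hence $V\le(1+o(1))\mathcal E(\tau)$.
- For $d\le3$, $V\le(1+o(1))\mathcal E(\tau)$ if we let $\epsilon\to0$ sufficiently slowly.
- If $u(0)=0$, then $V\le C/\tau$.

Since $\mathbb Er_t^2=\mathbb E\mathcal L_X(\Theta_t)$, part (a) follows from (4.3).

*Proof of (b).* Given the sample indices drawn before step $t$, the next index is new with probability at least $1-T/N$. In that case $x^{(t)}$ is independent of $\Theta_t$. Hence $\mathbb Er_t^2\ge(1-T/N)\,\mathbb E\mathcal L(\Theta_t)$.

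*Proof of (c).* For $d\le3$, use (2.4) and (2.6). For $d\ge4$, we show that a local average of the network near the origin cannot have moved far enough.

Fix a smooth radial function $J$ supported in the open unit ball, with $\int J=1$ and $\int J(y)|y|^2dy=0$. Let $\varrho=c_1\rho$, where $c_1\in(0,1]$ is chosen below, and define
$$M_\varrho F=\int J(y)F(\varrho y)\,dy.$$
For every cubic polynomial $P$, we have $M_\varrho P=P(0)$.

Let $\Phi$ vanish on $\partial\Gamma$ and solve
$$\Delta\Phi=\operatorname{vol}(\Gamma)\,\frac{\varrho^{-d}J(x/\varrho)}{|x|^2-1}.$$
Green's identity gives $M_\varrho F=\langle\Phi,AF\rangle$. The function $\Phi$ is radial. It equals $(1+O(\varrho^2))G$ for $|x|\ge\varrho$, and it is $O(\varrho^{2-d})$ for $|x|\le\varrho$. Therefore
$$\|\Phi\|^2=\tfrac1{16}\log\tfrac1\varrho+O(1)\quad(d=4),\qquad\|\Phi\|^2\le C\varrho^{4-d}\quad(d\ge5).\tag{4.4}$$

In $\mathcal B(\delta)$, all weights have norm at most $R=\sqrt d+1$. If $|b_i|>R\varrho$, neuron $i$ is a cubic polynomial on $\varrho\Gamma$, so $M_\varrho\sigma(w_i\cdot x+b_i)=\sigma(b_i)$ does not depend on $w_i$. Otherwise, the gradient of this quantity in $w_i$ is $O(\varrho^3)$. By Lemma 4.1(a) at $x=0$, only $O(m\varrho)$ neurons are of the second kind. Writing $\tilde\phi_t$ for the network at step $t$, we obtain
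$$|M_\varrho(\tilde\phi_t-\tilde\phi_0)|\le Cm^{-\gamma}\varrho^3\sqrt{m\varrho}\,\|W^{(t)}-W^{(0)}\|_F=C\varrho^{7/2}\|\Theta_t\|_F.$$

By (4.3) and the definition of $V$, we have $\mathbb E\|\Theta_t\|_F\le2\sqrt{2\tau V}$. Apply $M_\varrho F=\langle\Phi,AF\rangle$ to $F=\tilde\phi_t-\tilde\phi_0-v$, use Lemma 4.1(b), and take expectations. This gives
$$\|\Phi\|\Big(\sqrt{\mathbb E\mathcal L(\Theta_t)}+\tau^{-1/2}\Big)\ge|u(0)|-C\varrho-C\varrho^{7/2}\sqrt{\tau V}.$$
Here $\|\Phi\|\tau^{-1/2}\to0$ by (4.4).

For $d\ge5$, we have $\tau V\le C\rho^{-7}$, so the last term is at most $|u(0)|/2$ for a small fixed $c_1$. For $d=4$, take $c_1=1$. The last term is then $C\sqrt V=o(1)$, and $\|\Phi\|^2=\frac1{112}\log\tau+O(1)$. In both cases, (4.4) proves (c). ∎

For $d\ge5$ and a fixed step $h$, the number of iterations needed for expected loss $\epsilon$ in the range (4.1) thus has exact order $\epsilon^{-(d+3)/(d-4)}$. The sample size $N=2T$ and a width polynomial in $1/\epsilon$ suffice. The exponent improves as the dimension grows.

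**Corollary 4.4.** Replace $\tilde\phi$ by $\tilde\phi+\theta_0$, with a trainable scalar $\theta_0$. For every $d$ and every smooth $f$, the least expected loss is $O(1/m)$ w.h.p. If $\theta_0$ is trained from zero with the same step $h$, and $C_0$ is enlarged, then Theorem 4.3(a,b) holds with the bound $C/\tau$.

*Proof.* For the first claim, replace $e_mF_2$ by $\theta_0=e_m$ in the proof of Theorem 3.3. For the second, the PINN becomes $\psi+2d\theta_0$. It is linear in the new coordinate, so (4.2) and the induction remain valid. Apply the construction of Lemma 4.2 to the smooth function $z=v-v(0)$, and take $\theta_0^*=v(0)$. Then $V\le C/\tau$. ∎

## 5 An Example

Consider the test problem of Zeng and Gu (2025), with $d=3$ and $f=|x|^2$. Its solution is $u=(|x|^4-1)/20$, so $d^2(4-d)u(0)^2=0.0225$.

Suppose $\frac12<\gamma<1$, (4.1) holds, $h\to0$ and $T/N\to0$. By Theorem 4.3 and (2.6), the PINN converges to $f-\frac9{20}G$, in mean square averaged over the iterations. In the same sense, $\phi$ converges in $H^2$ to
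$$\frac{2|x|^4+|x|^2-3|x|}{40}.$$
This function differs from $u$ and has a conical point at the origin.

The experiment in that paper uses $(\alpha,\beta)=(0,\frac12)$, for which $|\tilde\phi(0)|\le m^{-1/2}$. At $m=10^4$, identity (2.6) gives
$$\mathcal L(W)\ge9\,(0.05-0.01)^2=0.0144$$
for every initialization and every $W$. The Monte Carlo estimates reported in their Table 1 at this width range from $0.00124$ to $0.00553$. They cannot be the exact expected losses of the scheme as described. We have not rerun the experiment and cannot identify the cause of the difference.

## 6 Conclusion

We determined the attainable loss and the SGD rate of the two-layer PINN with frozen biases and output weights. Both are governed by the cost of repairing the value at the origin. The repair is impossible below dimension four, exponentially expensive in dimension four, and polynomially expensive above it. Training one output bias removes this obstruction.

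One limitation is that the SGD law is proved only for $\frac12<\gamma<1$ and $\tau\le m^\nu$. The width lower bound holds at all times, but we do not know whether longer training attains it. Another limitation is that the upper bounds are asymptotic, and the constant in Lemma 2.3 is far from practical. Exact constants for $d\ge5$ remain open.

## Appendix A. Technical Proofs for Lemmas

### A.1 Proof of Lemma 2.1

(a) Choose a smooth $G'$ close to $G$ in $L^2(\mu)$, and let $S$ be the smooth solution of $AS=G'/\langle G,G'\rangle$. Then $S(0)=1$ by (2.5), and $\|AS\|^2$ is close to $\|G\|^{-2}$.

(b) The function $\bar g=\mathbb E_\omega g(\omega\cdot x)$ is radial and $C^2$, and it equals one near zero. For $r=|x|\ge2$,
$$\bar g(r)=\frac{c_d}r\int g(s)\Big(1-\frac{s^2}{r^2}\Big)^{(d-3)/2}ds.$$
By the moment conditions, this is a power series in $1/r$ with no terms before $r^{-2d-1}$. Hence $\bar g\in H^2(\mathbb R^d)$, and scaling proves the claim for $d\ge5$.

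For $d=4$, put $\ell=\log\frac1\rho$ and $Q(s)=s\bar g'(s)+2\bar g(s)$. Then
$$S_\rho=\frac1\ell\int_r^{r/\rho}\bar g(s)\frac{ds}s,\qquad rS_\rho'=\frac{\bar g(r/\rho)-\bar g(r)}\ell,\qquad r^2\Delta S_\rho=\frac{Q(r/\rho)-Q(r)}\ell.$$
All three functions are bounded by $C(1+\log\frac1r)/\ell$. By (2.2), $\|AS_\rho+\Delta S_\rho\|=O(1/\ell)$.

The quantity $(Q(r/\rho)-Q(r))^2$ vanishes for $r\le c\rho$ and equals $4+O(r+\rho/r)$ for $c\rho\le r\le1$. Thus
$$\|\Delta S_\rho\|^2=\frac4{\ell^2}\int_0^1\big(Q(r/\rho)-Q(r)\big)^2\frac{dr}r=\frac{16\ell+O(1)}{\ell^2}.$$
This proves the claim. ∎

### A.2 Proof of Lemma 2.2

We use Maurey's sampling argument (Barron, 1993).

(a) By (2.8) and (2.9) with $k=3$,
$$z(x)-z(0)=\mathbb E_{\omega,s}\big[c(\omega,s)\big(\sigma(\omega\cdot x-s)-\sigma(-s)\big)\big],$$
where $s$ is uniform on $[-2,2]$ and $c$ is bounded. An average of $n$ independent samples has mean square error at most $C_z/n$ in the norm $\|A\cdot\|$. Fix a realization with at most this error.

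Replace each sampled $s$ with $|s|<1/n$ by $1/n$. Since $\sigma''$ is Lipschitz, this changes the average by at most $C_z/n$ in $C^2$. Factoring $|s|^3$ out of each term gives an element of $\mathcal N(n,C_z)$.

(b) The spline $1-g(t)$ is a linear combination of a fixed number $n_0$ of functions $\sigma(\pm t/t_k-1)$, where the $t_k$ are its positive knots. Take $n'=\lfloor n/n_0\rfloor$ independent copies of $(\xi,\omega)$, and set
$$F=1-\frac1{n'}\sum_{j=1}^{n'}g(\xi_j\,\omega_j\cdot x).$$
Then $F\in\mathcal N(n,C)$ provided $1/\rho=o(n)$.

The function $A[g(\xi\omega\cdot x)]$ is $O(\xi^2)$ and is supported in a slab of width $2/\xi$, so its squared norm is $O(\xi^3)$. Hence some realization satisfies
$$\|A(1-F)\|^2\le\|AS_\rho\|^2+C\rho^{-3}/n.$$
Take $\rho=n^{-1/(d-1)}$ if $d\ge5$, and $\rho^{-3}=n/\log^2n$ if $d=4$. Lemma 2.1 completes the proof. ∎

### A.3 Proof of Lemma 2.3

We realize the coefficients as random subset sums, an idea used for pruning by Pensia et al. (2020). The subsets are built by the differencing method of Karmarkar and Karp (1982).

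Put $\zeta_i=a_i|b_i|^3$, $s_i=\operatorname{sign}b_i$ and $y_i=w_i/|b_i|$. Then
$$\tilde\phi(x;W)-\tilde\phi(0)=m^{-\gamma}\sum_i\zeta_i\big[\sigma(y_i\cdot x+s_i)-\sigma(s_i)\big].$$
The vectors $y_i$ are free, and choosing $y_i=0$ removes a term.

By splitting its terms, we may write $F$ with at most $5c_0m$ terms whose coefficients satisfy $m^\gamma|c_j|\le\frac14$. It suffices to find disjoint sets $I_j$ of neurons, with the bias sign of the $j$th term, such that
$$\Big|\sum_{i\in I_j}\zeta_i-m^\gamma c_j\Big|\le m^{-5}.\tag{A.1}$$
Indeed, give all neurons in $I_j$ the vector of the $j$th term, and give all other neurons the vector zero. The error in $C^2$ is then $O(m\cdot m^{-5}\cdot m^3)$.

*Building pools.* Let $L=\lfloor m^{1/3}\rfloor$ and $\ell_k=\frac12(2L)^{-k}$. For each sign and each $k=0,\dots,14$, reserve a separate group of $\lfloor m/30\rfloor$ neurons. We claim that, using auxiliary randomness, we can w.h.p. extract from this group $M=\lfloor\beta_km\rfloor$ disjoint sets of neurons of that sign, where $\beta_k>0$ is an absolute constant. Given success, their $\zeta$-sums are independent and uniform on $[-\ell_k,\ell_k]$. We call this family a pool of level $k$.

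Given $s_i$, the variable $\zeta_i$ has density $\frac14(|\zeta|^{-2/3}-1)$, which exceeds $\frac18$ on $[-\frac12,\frac12]$. Rejection sampling therefore produces a pool of level zero.

To pass from level $k$ to level $k+1$, cut $[-\ell_k,\ell_k]$ into $2L$ equal bins. By Chernoff's bound, each bin contains at least $M/(4L)$ sums w.h.p. Using only the bin labels, form at least $M/4$ disjoint pairs from opposite bins. Given the labels, the pair sums are independent with the triangular density on $[-2\ell_{k+1},2\ell_{k+1}]$. This density dominates one half of the uniform density on $[-\ell_{k+1},\ell_{k+1}]$. Rejection sampling gives a pool of level $k+1$, with $\beta_{k+1}=\beta_k/10$.

*Matching targets.* Cut the range of each final pool of level $k$ into $2L'$ equal bins, where $L'=\lfloor\sqrt m\rfloor$. W.h.p. each bin contains at least $M/(4L')$ sums. Number the bins from $-L'$ to $L'-1$.

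Let $|t|\le\ell_k/2$. For large $m$, there are at least $L'/2$ disjoint pairs of distinct bins whose numbers add up to $\lfloor tL'/\ell_k\rfloor$. Choosing one set from each bin of such a pair matches $t$ within $2\ell_k/L'\le\ell_{k+1}/2$. To block all these choices, at least $M/8$ sets must already have been used.

Now take $c_0=\beta_{14}/100$. For each $j$ in turn, match $m^\gamma c_j$ at level zero, match the remainder at level one, and continue through level 14. Each pool supplies at most $10c_0m<M/8$ sets in total, so the procedure is never blocked. The final remainder is at most $\ell_{15}\le m^{-5}$, which proves (A.1). The events used do not depend on $F$. ∎

### A.4 Proof of Lemma 4.1

(a) For fixed $x$ and $\delta$, each index satisfies the condition with probability at most $\delta$. The count exceeds $2m\delta$ with probability at most $e^{-m\delta/3}$. Take a union bound over dyadic $\delta\ge m^{-1/2}$ and a $\frac1m$-net of $\Gamma$. Moving $x$ to the net changes $w_i^{(0)}\cdot x$ by at most $\sqrt d/m\le\delta$, which only affects the constant.

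(b) For fixed $x$, $\psi(x;0)$ is a sum of $m$ independent centered variables of size $O(m^{-\gamma})$. Hoeffding's inequality gives
$$\mathbb P\big(|\psi(x;0)|>\tfrac12\big)\le2\exp(-cm^{2\gamma-1}).$$
Since $\psi(\cdot;0)$ is $O(\kappa)$-Lipschitz, the same net proves the uniform bound. The mean of $\|\psi(\cdot;0)\|^2$ is $O(m^{1-2\gamma})$, which is $o(1/\tau)$ by (4.1). Markov's inequality gives the second bound.

(c) By (2.2), $A[\sigma(w\cdot x+b)]$ is continuous in $w$. It is a polynomial in $w$ on each side of the hyperplane $w\cdot x+b=0$, with uniformly bounded coefficients. This gives the gradient bound.

If $|w_i^{(0)}\cdot x+b_i|>\delta$, neuron $i$ stays on one side throughout $\mathcal B(\delta)$, and its Taylor remainder is $O(m^{-\gamma}\delta^2)$. By (a), there are $O(m\delta)$ other neurons, each with remainder $O(m^{-\gamma}\delta)$. The total is $O(\kappa\delta^2)$. ∎
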